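\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\normalfont(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\tq}{\tilde q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}

\title{Optimal Lower Bounds on the Haraux Function\\
for Arbitrary Gauges}
\author{Claude}
\date{Autonomous unpublished manuscript}

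\begin{document}
\maketitle

\begin{abstract}
The Haraux function of a maximally monotone operator of type (NI)
on a real Banach space $\XX$ is known to dominate one half of the
squared distance to the graph, measured in a weighted product norm.
We determine the best constant in this inequality for every
continuous gauge on $\XX\times\XX^*$ and show that it is dictated
by affine operators of rank one. Taken together, the resulting
bounds recover the Haraux function exactly in Hilbert spaces and
within a factor $2$ in general. They follow from an inequality for
convex functions on $\XX\times\XX^*$ which characterizes type (NI).
For the Fenchel--Young function, we raise the constant $1/2$ to its
optimal value $\pi/4$ and give a two-sided estimate with sharp
constants.
\end{abstract}

\section{Introduction}
\label{sec:1}

In this paper, $\XX\neq\{0\}$ is a real Banach space, not
necessarily reflexive, $\XX^*$ is its dual, and
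$\EE=\XX\times\XX^*$. The remaining terminology is explained in
Section~\ref{sec:2}. We study the \emph{Haraux function}
\begin{equation}
H_A(x,u^*)=\sup_{(y,y^*)\in\gra A}\pair{x-y}{y^*-u^*}
\end{equation}
of an operator $A\colon\XX\to2^{\XX^*}$, which goes back to work on
ranges of sums of monotone operators \cite{BH}, and the
\emph{Fenchel--Young function}
\begin{equation}
L_\varphi(x,u^*)=\varphi(x)+\varphi^*(u^*)-\pair{x}{u^*}
\end{equation}
of a function $\varphi\in\Gamma_0(\XX)$. If $A$ is maximally
monotone, $H_A$ is nonnegative and its zero set is $\gra A$
\cite{Fitz}. One therefore expects it to control the distance
\begin{equation}
\label{e:dist}
d_{A,N}(w)=\inf_{a\in\gra A}N(a-w)
\end{equation}
from a point $w\in\EE$ to the graph, where $N$ is a norm on $\EE$.
For the norms
$N_\gamma(y,y^*)=\sqrt{\|y\|^2/\gamma+\gamma\|y^*\|^2}$, $\gamma>0$,
Combettes and Mayrand obtained the following result, which extends
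an inequality of Carlier \cite{Carl} and doubles the constant of
Voisei and Z\u{a}linescu \cite{VZ}.

\begin{proposition}[{\cite[Theorem~3.6]{CM}}]
\label{p:CM}
Suppose that $\XX$ is reflexive, with duality mapping $\Delta$, and
that $A$ is maximally monotone. Given $(x,u^*)\in\EE$ and
$\gamma>0$, the inclusion $0\in\gamma(Az-u^*)+\Delta(z-x)$ has a
solution $z$, and every solution satisfies
\begin{equation}
\label{e:CM}
H_A(x,u^*)\geq\frac{\|x-z\|^2}{\gamma}
\geq\frac12\,d_{A,N_\gamma}^2(x,u^*).
\end{equation}
\end{proposition}

They asked whether reflexivity can be traded for the assumption
that $A$ is of type (NI). For the distance estimate, Yang gave a
positive answer by means of Simons' quasidensity \cite{Sim20}.

\begin{proposition}[{\cite[Theorem~3.1 and Corollary~4.2]{Yang}}]
\label{p:Y}
If $A$ is maximally monotone of type (NI),
$\varphi\in\Gamma_0(\XX)$, and $\gamma>0$, then
$H_A\geq d_{A,N_\gamma}^2/2$ and
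$L_\varphi\geq d_{\partial\varphi,N_\gamma}^2/2$.
\end{proposition}

These inequalities can also be deduced from the
Br{\o}ndsted--Rockafellar type theorem of Marques Alves and Svaiter,
applied with $r=\gamma s$.

\begin{proposition}[{\cite[Theorem~3.4]{MAS}}]
\label{p:MAS}
If $A$ is maximally monotone of type (NI), $r>0$, $s>0$, and
$H_A(x,u^*)<rs$, then some $(y,y^*)\in\gra A$ satisfies
$\|y-x\|<r$ and $\|y^*-u^*\|<s$.
\end{proposition}

In all three statements the primal and the dual displacements are
measured separately, and the bounds can be smaller than $H_A$ by an
arbitrarily large factor, even in the plane (Example~\ref{ex:rot}).
Our aim is to find the best bound for every convex way of measuring
the displacement. We prove in Theorem~\ref{t:main} that, if
$N\colon\EE\to[0,+\infty[$ is any continuous sublinear function and
$A$ is maximally monotone of type (NI), then
\begin{equation}
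\label{e:main}
d_{A,N}^2\leq4\mu(N)H_A\;\text{ on }\dom H_A,
\quad\text{where}\quad
\mu(N)=\sup_{(v^*,v^{**})\in\partial N(0)}-\pair{v^*}{v^{**}},
\end{equation}
and that the constant $4\mu(N)$ is optimal for each $\XX$ and each
$N$. The distance estimates above are instances of \eqref{e:main}.
In contrast with them, the family \eqref{e:main} loses little:
optimizing over $N$ returns $H_A$ itself in Hilbert spaces, and at
least $H_A/2$ in every Banach space (Theorem~\ref{t:exact}).

Section~\ref{sec:3} contains the inequality behind \eqref{e:main}
and shows that it holds precisely for the operators of type (NI).
Section~\ref{sec:4} is devoted to \eqref{e:main} and its
optimality. In Section~\ref{sec:5} we show that the correct
constant for $L_\varphi$ in Proposition~\ref{p:Y} is $\pi/4$, and we
estimate $L_\varphi$ from both sides. An application to inclusions
appears in Section~\ref{sec:6} and open questions in
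Section~\ref{sec:7}.

\section{Notation}
\label{sec:2}

We regard $\XX$ as a subspace of $\XX^{**}$. The space $\EE$ carries
the norm $N_1$, written $\|\cdot\|$, and its dual is
$\EE^*=\XX^*\times\XX^{**}$. For $w=(y,y^*)\in\EE$ and
$v=(v^*,v^{**})\in\EE^*$, put
\[
\pair{w}{v}=\pair{y}{v^*}+\pair{y^*}{v^{**}},\quad
q(w)=\pair{y}{y^*},\quad
\tq(v)=\pair{v^*}{v^{**}},\quad
\hat w=(y^*,y)\in\EE^*.
\]
Then $H_A(w)=-\inf_{a\in\gra A}q(a-w)$ and
\begin{equation}
\label{e:exp}
\tq(v+\hat w)=\tq(v)+\pair{w}{v}+q(w).
\end{equation}
Moreover, for all $v$ and $b$ in $\EE^*$,
\begin{equation}
\label{e:lip}
|\tq(v+b)-\tq(v)|\leq\|v\|\,\|b\|+\|b\|^2/2.
\end{equation}
The same estimate holds for $q$ on $\EE$; in particular,
$|q|\leq\|\cdot\|^2/2$.

The symbol $\Gamma_0(\XX)$ stands for the proper lower
semicontinuous convex functions on $\XX$. We write $f^*$,
$\partial f$, and $\dom f$ for the conjugate, the subdifferential,
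and the effective domain of a function $f$, and $t_+=\max\{t,0\}$.

An operator $A$ is \emph{monotone} if $q(a-a')\geq0$ for all $a$ and
$a'$ in its graph $\gra A$, and \emph{maximally monotone} if it has,
in addition, no proper monotone extension. It is of \emph{type (NI)}
\cite[Section~36]{Sim08} if
\begin{equation}
\label{e:NI}
(\forall v\in\EE^*)\quad\inf_{a\in\gra A}\tq(\hat a-v)\leq0.
\end{equation}
These properties are preserved by translations of the graph and by
equivalent renormings of $\XX$. In a reflexive space, maximal
monotonicity implies \eqref{e:NI}. We shall need two published facts
about $H_A$ and the Fitzpatrick function $F_A=H_A+q$.

\begin{lemma}
\label{l:known}
Let $A$ be maximally monotone.
\begin{enumerate}
\item\label{l:knowni} {\normalfont\cite{Fitz}}
$F_A\in\Gamma_0(\EE)$, $H_A\geq0$, and $H_A$ vanishes exactly on
$\gra A$.
\item\label{l:knownii} {\normalfont\cite[Theorem~2.6]{VZ}}
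If $A$ is of type (NI), then $d_{A,N_1}^2\leq4H_A$.
\end{enumerate}
\end{lemma}

If $A$ is maximally monotone of type (NI), then \ref{l:knowni},
\eqref{e:exp}, and \eqref{e:NI} give
\begin{equation}
\label{e:Fstar}
(\forall v\in\EE^*)\quad
F_A^*(v)\geq\sup_{a\in\gra A}\bigl(\pair{a}{v}-q(a)\bigr)\geq\tq(v).
\end{equation}

\section{Lower bounds on the Haraux function based on admissible
functions}
\label{sec:3}

Proposition~\ref{p:Y} rests on the fact that, for $k=N_\gamma^2/2$,
the function $k+q$ has infimum $0$ on each translate of $\gra A$.
We look for all the continuous convex functions $k$ for which this
infimum is nonpositive. Constant operators impose the following
necessary condition, which will turn out to be sufficient.

\begin{definition}
\label{d:adm}
A continuous convex function $k\colon\EE\to\RR$ is
\emph{admissible} if
\[
(\forall y^*\in\XX^*)\quad\inf_{y\in\XX}(k+q)(y,y^*)\leq0.
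\]
\end{definition}

\begin{lemma}
\label{l:adm}
Let $k\colon\EE\to\RR$ be continuous and convex, and let $z\in\EE$.
\begin{enumerate}
\item\label{l:a1}
$k$ is admissible if and only if $k^*\geq-\tq$.
\item\label{l:a2}
If $k$ is admissible and $F\in\Gamma_0(\EE)$ satisfies
$F^*\geq\tq$, then $\inf(F+k)\leq0$.
\item\label{l:a3}
If $k$ is admissible, so is $k_z=(k+q)(\cdot+z)-q$.
\item\label{l:a4}
If $k$ is admissible and $c\geq\max\{0,(k+q)(z)\}$, then
$j=\max\{k,\,q(\cdot-z)-q-c\}$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:a1} and \ref{l:a2}: If $k$ is admissible and
$v=(v^*,v^{**})\in\EE^*$, testing the conjugate on the points
$(y,-v^*)$ gives
\[
k^*(v)\geq-\tq(v)-\inf_{y\in\XX}(k+q)(y,-v^*)\geq-\tq(v).
\]
Now suppose that $k^*\geq-\tq$. Since $k$ is finite and continuous,
Fenchel duality yields, for $F$ as in \ref{l:a2},
\[
\inf(F+k)=\sup_{v\in\EE^*}\bigl(-F^*(-v)-k^*(v)\bigr)\leq0.
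\]
This applies to the function $F$ equal to $q$ on $\XX\times\{y^*\}$
and to $+\infty$ elsewhere, because $F^*(v)=\tq(v)$ if $v^*=y^*$ and
$F^*(v)=+\infty$ otherwise. Hence $k$ is admissible.

\ref{l:a3}: The function $q(\cdot+z)-q$ is continuous and affine,
and translation by $z$ permutes the sets $\XX\times\{y^*\}$.

\ref{l:a4}: We have $j_z=\max\{k_z,-c\}$, $k_z(0)\leq c$, and
$j=(j_z)_{-z}$. By \ref{l:a3}, we may thus assume that $z=0$.
Suppose that $j=\max\{k,-c\}$ is not admissible. Then there exist
$y^*\in\XX^*$ and $\eps>0$ such that the maximum of the two convex
functions $(k+q)(\cdot,y^*)$ and $\pair{\cdot}{y^*}-c$ is at least
$\eps$ on $\XX$. By separation in $\RR^2$, the same is true of one
of their convex combinations: for some $t\in[0,1]$,
\begin{equation}
\label{e:alt}
(\forall y\in\XX)\quad tk(y,y^*)+\pair{y}{y^*}\geq\eps+(1-t)c.
\end{equation}
Taking $y=0$ shows that $t>0$. Since $k$ is admissible, there exists
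$w\in\XX\times\{y^*/t\}$ with $(k+q)(w)<\eps$. Then
$tw\in\XX\times\{y^*\}$ and, by convexity,
\[
tk(tw)+q(tw)\leq t^2(k+q)(w)+t(1-t)k(0)<\eps+(1-t)c,
\]
which contradicts \eqref{e:alt}.
\end{proof}

Lemma~\ref{l:adm}\ref{l:a2} provides points at which $H_A+(k+q)$ is
at most $\eps$. If $k+q\geq0$, such points are close to $\gra A$.
For a general admissible function, however, $k+q$ takes negative
values and $H_A$ need not be small there. The next result overcomes
this by a descent argument.

\begin{proposition}
\label{p:descent}
Let $A$ be maximally monotone of type (NI) with $0\in\gra A$, and
let $k$ be an admissible function such that $k(w)\to+\infty$ as
$\|w\|\to+\infty$. Then there is a bounded sequence $(w_n)$ in $\EE$
such that $H_A(w_n)\to0$ and $\limsup(k+q)(w_n)\leq0$.
\end{proposition}

\begin{proof}
Let $\eps\in{]0,1]}$ and put
$Z_\eps=\{w\in\EE\mid F_A(w)+k(w)<\eps\}$. This set is convex, and
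it is nonempty by \eqref{e:Fstar} and Lemma~\ref{l:adm}\ref{l:a2}.
Since $0\in\gra A$, we have $F_A\geq0$, so $Z_1$ has finite diameter
$D$. On $Z_\eps\subset Z_1$, the function $H_A$ is finite and
$k+q<\eps$. It therefore suffices to prove that
$m=\inf_{Z_\eps}H_A$ is at most $2\eps$.

Let $z\in Z_\eps$. Apply Lemma~\ref{l:adm}\ref{l:a2} to $F_A$ and to
the function $j$ of Lemma~\ref{l:adm}\ref{l:a4} with $c=\eps$. We
obtain $w$ such that $F_A(w)+j(w)<\eps$, that is,
\begin{equation}
\label{e:step}
w\in Z_\eps\quad\text{and}\quad H_A(w)<2\eps-q(w-z).
\end{equation}
For $t\in{]0,1[}$, the point $z_t=(1-t)z+tw$ lies in $Z_\eps$ and
$q(z_t)=(1-t)q(z)+tq(w)-t(1-t)q(w-z)$. The convexity of $F_A$ and
\eqref{e:step} then give
\begin{align*}
m\leq H_A(z_t)
&\leq(1-t)H_A(z)+tH_A(w)+t(1-t)q(w-z)\\
&\leq(1-t)H_A(z)+2t\eps-t^2q(w-z)\\
&\leq(1-t)H_A(z)+2t\eps+t^2D^2/2.
\end{align*}
Taking the infimum over $z\in Z_\eps$ and dividing by $t$, we get
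$m\leq2\eps+tD^2/2$. Now let $t\downarrow0$.
\end{proof}

\begin{theorem}
\label{t:adm}
For a maximally monotone operator $A\colon\XX\to2^{\XX^*}$, the
following are equivalent:
\begin{enumerate}
\item\label{t:1} $A$ is of type (NI).
\item\label{t:2} $\inf_{a\in\gra A}(k+q)(a-w)\leq0$ for every
admissible $k$ and every $w\in\EE$.
\item\label{t:3} $H_A(w)\geq\inf_{a\in\gra A}k(a-w)$ for every
admissible $k$ and every $w\in\EE$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:1}$\Rightarrow$\ref{t:2}: Fix $a_0\in\gra A$. Replacing
$\gra A$ by $\gra A-a_0$ and $k$ by $k_{a_0-w}$, we may assume that
$w=0\in\gra A$; thus $q\geq0$ on $\gra A$. By
Lemma~\ref{l:adm}\ref{l:a4} with $z=0$, we may also increase $k$ so
that it is bounded below.

We first perturb $k$ to make it coercive. Choose $r>0$ and $C\geq0$
such that $k(z)\leq C$ whenever $\|z\|\leq r$. Then
$k^*\geq r\|\cdot\|-C$. Fix $s\in{]0,1[}$ and set
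\[
\theta=1-s,\qquad M=C+r^2,\qquad g=k+sr\|\cdot\|-sM,\qquad
l=\theta^3g(\cdot/\theta).
\]
If $v$ and $v'$ in $\EE^*$ satisfy $\|v'-v\|\leq sr$, the two lower
bounds on $k^*$ and \eqref{e:lip} give
\[
k^*(v')\geq-\theta\tq(v')+s(r\|v'\|-C)\geq-\theta\tq(v)-sM.
\]
Since $g^*(v)=sM+\min_{\|v'-v\|\leq sr}k^*(v')$, it follows that
$g^*\geq-\theta\tq$, whence
$l^*(v)=\theta^3g^*(v/\theta^2)\geq-\tq(v)$. So $l$ is admissible
and tends to $+\infty$ at infinity.

Let $(w_n)$ be the sequence that Proposition~\ref{p:descent}
associates with $l$. By Lemma~\ref{l:known}\ref{l:knownii}, there
are points $a_n\in\gra A$ with $\|a_n-w_n\|\to0$. As $(w_n)$ is
bounded, $q(a_n)-q(w_n)\to0$. For large $n$ we have
$\|a_n-w_n\|\leq sr$ and therefore
\[
k(a_n)\leq\theta k\Bigl(\frac{w_n}{\theta}\Bigr)
+sk\Bigl(\frac{a_n-w_n}{s}\Bigr)\leq\theta^{-2}l(w_n)+2sM.
\]
Since $0\leq q(a_n)\leq\theta^{-2}q(a_n)$, we infer that
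\[
\inf_{\gra A}(k+q)\leq
\theta^{-2}\limsup\bigl(l(w_n)+q(a_n)\bigr)+2sM\leq2sM.
\]
The constant $M$ does not depend on $s$, so we can let
$s\downarrow0$.

\ref{t:2}$\Rightarrow$\ref{t:3}: We may assume that
$H_A(w)<+\infty$. Take the infimum over $a\in\gra A$ in the
inequality $k(a-w)\leq(k+q)(a-w)+H_A(w)$.

\ref{t:3}$\Rightarrow$\ref{t:1}: Suppose that
$\eta=\inf_{a\in\gra A}\tq(\hat a-v)>0$ for some $v\in\EE^*$. Choose
$a_0\in\gra A$ such that $p=(p^*,p^{**})=v-\hat a_0$ and
$\beta=\tq(p)$ satisfy $\eta\leq\beta<12\eta/11$. By \eqref{e:exp},
\begin{equation}
\label{e:nonNI}
(\forall b\in\gra A-a_0)\quad
q(b)-\pair{b}{p}=\tq(\hat b-p)-\beta\geq-\beta/12.
\end{equation}
Neither \ref{t:3} nor admissibility is affected if we replace the
norm of $\XX$ by the equivalent norm
\[
y\mapsto\max\bigl\{|\pair{y}{p^*}|/\sqrt\beta,\;
\sqrt\beta\,\|y\|/\|p^{**}\|\bigr\}.
\]
The new dual unit ball is the convex hull of $\pm p^*/\sqrt\beta$
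and of the old ball of radius $\sqrt\beta/\|p^{**}\|$. In the new
norms, which we use from now on, $\|p^*\|\leq\sqrt\beta$ and
$\|p^{**}\|\leq\sqrt\beta$, so $\|p\|\leq\sqrt{2\beta}$. Define
\[
k=\frac16\|\cdot\|^2-\frac13\pair{\cdot}{p}+\frac{\beta}{18}.
\]
For every $u\in\EE^*$, \eqref{e:lip} yields
\[
(k^*+\tq)\Bigl(u-\frac p3\Bigr)
\geq\frac32\|u\|^2-\frac\beta{18}+\frac\beta9
-\frac{\sqrt{2\beta}}3\|u\|-\frac12\|u\|^2
=\Bigl(\|u\|-\frac{\sqrt{2\beta}}6\Bigr)^2\geq0.
\]
Thus $k$ is admissible. On the other hand, $\|\cdot\|^2/2\geq q$ and
\eqref{e:nonNI} show that $k\geq\beta/36$ on $\gra A-a_0$. Since
$H_A(a_0)=0$, \ref{t:3} fails at $w=a_0$.
\end{proof}

\begin{remark}
Theorem~\ref{t:adm} relates to earlier work in the following ways.
\begin{enumerate}
\item
For $k=\|\cdot\|^2/2$, property \ref{t:2} is quasidensity, whose
equivalence with type (NI) is known \cite{Sim20}; see also
\cite[Corollary~3.1]{Yang}. Representative functions of other
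monotone operators replace $\|\cdot\|^2/2$ in the surjectivity
theorems of \cite{ML,RML}. In these works $k+q\geq0$, a restriction
which we must drop to reach all gauges.
\item
The use of Fenchel duality with $F_A$ follows Simons and
Z\u{a}linescu \cite{SZ}, and the translation $k\mapsto k_z$ is a
standard device \cite{VZ}. Lemma~\ref{l:adm}\ref{l:a4} is a dual
form of the one-point extension argument with which
Mart\'inez-Legaz and Svaiter \cite{MLS} study minimal convex
majorants of $q$. Proposition~\ref{p:descent} takes the place of
their passage to a minimal function.
\item
The lower bound of Proposition~\ref{p:Y}, unlike \ref{t:3}, does not
characterize type (NI). Indeed, the conclusion of
Proposition~\ref{p:MAS} holds for some maximally monotone operators
which are not of this type \cite[Section~3]{BY}.
\end{enumerate}
\end{remark}

\section{Lower bounds on the Haraux function based on gauges}
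\label{sec:4}

\begin{definition}
A \emph{gauge} is a continuous sublinear function
$N\colon\EE\to[0,+\infty[$. We attach to it the function $d_{A,N}$
of \eqref{e:dist} and the number
\[
\mu(N)=\sup_{v\in\partial N(0)}-\tq(v),\quad\text{where}\quad
\partial N(0)=\{v\in\EE^*\mid\pair{\cdot}{v}\leq N\}.
\]
\end{definition}

The set $\partial N(0)$ is bounded and contains $0$, so
$0\leq\mu(N)<+\infty$. If $N$ is an equivalent norm, this set is the
dual unit ball and $\mu(N)>0$. The following operators will be
extremal.

\begin{example}
\label{ex:rank}
Let $v=(v^*,v^{**})\in\EE^*$ be such that $\beta=-\tq(v)>0$, and
define
\[
T_v\colon\XX\to\XX^*\colon
y\mapsto\beta^{-1}\bigl(\pair{y}{v^*}-1\bigr)v^*.
\]
Then $T_v$ is maximally monotone of type (NI),
\begin{equation}
\label{e:rank}
H_{T_v}(0)=\frac1{4\beta},\quad\text{and}\quad
(\forall a\in\gra T_v)\;\;\pair{a}{v}=1.
\end{equation}
\end{example}

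\begin{proof}
As the gradient of a continuous convex function, $T_v$ is maximally
monotone. Let $(p^*,p^{**})\in\EE^*$. The function
$y\mapsto\pair{T_vy-p^*}{y-p^{**}}$ has a zero if $p^*\in\RR v^*$,
and otherwise it is affine and nonconstant on $\ker v^*$. This gives
\eqref{e:NI}. Finally, if $a=(y,T_vy)$ and $t=\pair{y}{v^*}$, then
$-q(a)=t(1-t)/\beta$ and $\pair{a}{v}=t-(t-1)=1$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{t:main}
Let $N$ be a gauge on $\EE$.
\begin{enumerate}
\item\label{t:m1}
If $A\colon\XX\to2^{\XX^*}$ is maximally monotone of type (NI) and
$w\in\dom H_A$, then
\begin{equation}
\label{e:opt}
d_{A,N}^2(w)\leq4\mu(N)H_A(w).
\end{equation}
\item\label{t:m2}
No smaller nonnegative constant can replace $4\mu(N)$ in
\ref{t:m1}.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:m1}: Fix $\nu>\mu(N)$ and set $k=N^2/(4\nu)$. Let
$v\in\EE^*$ and $\sigma=\sup_{N(z)\leq1}\pair{z}{v}\in[0,+\infty]$.
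Then
\[
k^*(v)\geq\sup_{t>0}\Bigl(t\sigma-\frac{t^2}{4\nu}\Bigr)
=\nu\sigma^2.
\]
If $\sigma<+\infty$, then $v/\sigma'\in\partial N(0)$ for every
$\sigma'>\sigma$, and hence $-\tq(v)\leq\mu(N)\sigma^2$. In all
cases $k^*(v)\geq-\tq(v)$, so $k$ is admissible.
Theorem~\ref{t:adm} gives $d_{A,N}^2(w)\leq4\nu H_A(w)$, and we let
$\nu\downarrow\mu(N)$.

\ref{t:m2}: We may assume that $\mu(N)>0$. If $v\in\partial N(0)$
and $\beta=-\tq(v)>0$, then \eqref{e:rank} shows that $N\geq1$ on
$\gra T_v$. Hence $d_{T_v,N}^2(0)\geq1=4\beta H_{T_v}(0)$, where
$\beta$ can be taken arbitrarily close to $\mu(N)$.
\end{proof}

\begin{remark}
We have $\mu(N_\gamma)=1/2$, so \eqref{e:opt} contains the distance
estimates for $H_A$ in Propositions~\ref{p:CM} and~\ref{p:Y}. For
$N(y,y^*)=\max\{\|y\|/r,\|y^*\|/s\}$, we have $\mu(N)=1/(4rs)$ and
recover Proposition~\ref{p:MAS}.
\end{remark}

Theorem~\ref{t:main} also settles which nonhomogeneous bounds are
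valid: it is enough to test them on the operators $T_v$.

\begin{corollary}
Let $\Theta\colon\EE\to\RR$ be upper semicontinuous and quasiconvex,
with $\Theta(0)=0$. Then the inequality
$H_A(w)\geq\inf_{a\in\gra A}\Theta(a-w)$ holds for every maximally
monotone $A$ of type (NI) and every $w\in\EE$ if and only if it
holds at $w=0$ for all the operators of Example~\ref{ex:rank}.
\end{corollary}

\begin{proof}
Only sufficiency needs proof. Suppose that
$H_A(w)<\lambda<\inf_{a\in\gra A}\Theta(a-w)$. Then $\lambda>0$, and
$K=\{\Theta<\lambda\}$ is an open convex neighborhood of $0$. Its
Minkowski functional $N$ is a gauge, $K=\{N<1\}$, and
$d_{A,N}(w)\geq1$. By \eqref{e:opt}, $4\mu(N)\lambda>1$. Choose
$v\in\partial N(0)$ with $-4\tq(v)\lambda>1$. By \eqref{e:rank},
$\gra T_v$ does not meet $K$ and
$H_{T_v}(0)<\lambda\leq\inf_{\gra T_v}\Theta$.
\end{proof}

We next fix the operator and ask how much of $H_A$ is captured by
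\eqref{e:opt}.

\begin{theorem}
\label{t:exact}
Let $A$ be maximally monotone of type (NI), let $w\in\EE$, and set
\[
S_A(w)=\sup_N\frac{d_{A,N}^2(w)}{4\mu(N)},
\]
where $N$ ranges over the equivalent norms on $\EE$.
\begin{enumerate}
\item\label{t:e1} $H_A(w)/2\leq S_A(w)\leq H_A(w)$.
\item\label{t:e2} If $\XX$ is isomorphic to a Hilbert space, then
$S_A(w)=H_A(w)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{t:main}, $0\leq S_A\leq H_A$. We may assume that
$w=0$ and $H_A(0)>0$. Let $P$ be an equivalent norm on $\EE$ such
that $q\leq P^2$. We claim that
\begin{equation}
\label{e:P}
H_A(0)\leq\bigl(1+4\mu(P)\bigr)S_A(0).
\end{equation}
Take $a_0\in\gra A$ with $\lambda=-q(a_0)>0$ and set
$\EE_0=\ker\hat a_0$. Since $\pair{a_0}{\hat a_0}=-2\lambda$, we
have $\EE=\RR a_0\oplus\EE_0$, and
\[
N(ta_0+b)=\sqrt\lambda\,|t|+P(b)\qquad(t\in\RR,\;b\in\EE_0)
\]
defines an equivalent norm. If $a=ta_0+b\in\gra A$, monotonicity
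gives $0\leq q(a-a_0)=q(b)-\lambda(1-t)^2$. Hence
$P(b)\geq\sqrt\lambda\,|1-t|$ and $N(a)\geq\sqrt\lambda$. Thus
$d_{A,N}^2(0)\geq\lambda$.

To estimate $\mu(N)$, let $v\in\partial N(0)$. Then
$|\pair{a_0}{v}|\leq\sqrt\lambda$ and $\pair{\cdot}{v}\leq P$ on
$\EE_0$. By the Hahn--Banach theorem, some $v_1\in\partial P(0)$
agrees with $v$ on $\EE_0$. It has the form $v_1=v+\sigma\hat a_0$
with $\sigma\in\RR$, and \eqref{e:exp} yields
\[
-\mu(P)\leq\tq(v_1)=\tq(v)+\sigma\pair{a_0}{v}-\lambda\sigma^2
\leq\tq(v)+\frac14.
\]
So $4\mu(N)\leq1+4\mu(P)$ and $\lambda\leq(1+4\mu(P))S_A(0)$. The
supremum over $a_0$ gives \eqref{e:P}.

\ref{t:e1}: Take $P=\|\cdot\|/\sqrt2$, for which $\mu(P)=1/4$.

\ref{t:e2}: Both sides are unchanged by renorming, so let $\XX$ be a
Hilbert space, identified with its dual. For $\eps>0$, the norm
$P(y,y^*)=\|y+y^*\|/2+\eps\|(y,y^*)\|$ satisfies $q\leq P^2$. Each
element of $\partial P(0)$ is within $\eps$ of a point $(b,b)$ with
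$\|b\|\leq1/2$, at which $\tq\geq0$. By \eqref{e:lip},
$\mu(P)\leq\eps+\eps^2$. Let $\eps\downarrow0$ in \eqref{e:P}.
\end{proof}

Nothing of this kind is true of the bounds in \eqref{e:CM}, even
after optimizing over $\gamma$.

\begin{example}
\label{ex:rot}
In the Euclidean plane, let $R$ be the rotation by $\pi/2$, let
$A=\eps\,\mathrm{Id}+R$ with $\eps>0$, let $x=0$, and let
$\|u^*\|=1$. Then
$H_A(x,u^*)=\sup_y(\pair{y}{u^*}-\eps\|y\|^2)=1/(4\eps)$. The larger
of the two bounds in \eqref{e:CM} is
\[
\frac{\|x-z\|^2}{\gamma}=\frac{\gamma}{(1+\gamma\eps)^2+\gamma^2}
\leq\frac12.
\]
For the gauge $N(y,y^*)=\|y^*-Ay\|$, we have $\mu(N)=\eps$ and
$d_{A,N}(x,u^*)=1$, so \eqref{e:opt} is an equality.
\end{example}

\section{Lower bounds on the Fenchel--Young function based on
subgradient profiles}
\label{sec:5}

The distance estimates for $L_\varphi$ in \cite[Theorem~4.4]{CM} and
in Proposition~\ref{p:Y} inherit the constant $1/2$ from
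$H_{\partial\varphi}$. It can be improved by using all radii at once.

\begin{definition}
Let $\varphi\in\Gamma_0(\XX)$ and $w=(x,u^*)\in\EE$. The
\emph{subgradient profile} of $\varphi$ at $w$ is the nonincreasing
function
\[
\rho(r)=\inf\bigl\{\|y^*-u^*\|\mid(y,y^*)\in\gra\partial\varphi,\;
\|y-x\|\leq r\bigr\}\in[0,+\infty]\qquad(r\geq0),
\]
and we put $I_\varphi(w)=\int_0^{+\infty}\rho(r)\,dr$.
\end{definition}

The inequality $L_\varphi\geq I_\varphi$ below is in essence a
convex case of Zhong's variational principle \cite{Zhong} and of the
nonlinear error bounds of Corvellec and Motreanu \cite{CoMo}. We
include a short proof, which also prepares the reverse estimates.

\begin{theorem}
\label{t:FY}
Let $\varphi\in\Gamma_0(\XX)$, $w\in\EE$, and $\gamma>0$. Let
$\kappa\approx3.591$ be the solution in $]1,+\infty[$ of
$\kappa\ln\kappa=1+\kappa$.
\begin{enumerate}
\item\label{t:f1}
$L_\varphi(w)\geq I_\varphi(w)\geq
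\dfrac\pi4\,d_{\partial\varphi,N_\gamma}^2(w)$.
\item\label{t:f2} $L_\varphi(w)\leq\kappa I_\varphi(w)$.
\item\label{t:f3} If $\XX$ is a Hilbert space, then
$L_\varphi(w)\leq2I_\varphi(w)$.
\end{enumerate}
\end{theorem}

\begin{proof}
After translating $\varphi$ and subtracting a continuous linear
functional, we may assume that $w=0$. Write
$L=L_\varphi(0)=\varphi(0)-\inf\varphi$ and $I=I_\varphi(0)$. If
$0\notin\overline{\dom\varphi}$, then $L=I=+\infty$ and there is
nothing to prove. Otherwise, $m(r)=\inf_{\|y\|\leq r}\varphi(y)$ is
convex and nonincreasing on $[0,+\infty[$, and finite for $r>0$. It
tends to $\inf\varphi$ at infinity and, by lower semicontinuity, to
$\varphi(0)$ at $0$. Hence $L=\int_0^{+\infty}s(r)\,dr$, where
$s=-m'$ is defined almost everywhere. Whenever $s(r)$ is defined,
\begin{equation}
\label{e:pen}
(\forall y\in\XX)\quad\varphi(y)+s(r)\|y\|
\geq m(\|y\|)+s(r)\|y\|\geq m(r)+rs(r).
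\end{equation}

\ref{t:f1}: Fix such an $r$ and $\eps>0$. Choose $y_0$ with
$\|y_0\|\leq r$ and $\varphi(y_0)<m(r)+\eps^2$. By \eqref{e:pen},
$y_0$ minimizes $\varphi+s(r)\|\cdot\|$ to within $\eps^2$. By the
Br{\o}ndsted--Rockafellar theorem \cite{BR}, this function has a
subgradient of norm at most $\eps$ at a point within $\eps$ of
$y_0$. The sum rule then gives $\rho(r+\eps)\leq s(r)+\eps$. Since
$\rho$ is monotone, $\rho\leq s$ almost everywhere, and so
$I\leq L$. Next, set $d=d_{\partial\varphi,N_\gamma}(0)$. Then
$r^2/\gamma+\gamma\rho(r)^2\geq d^2$ for every $r$, and therefore
\[
I\geq\int_0^{d\sqrt\gamma}\sqrt{\frac{d^2-r^2/\gamma}{\gamma}}\,dr
=\frac\pi4\,d^2.
\]

\ref{t:f2}: Let $r>0$, $\|y\|\leq r$, and
$y^*\in\partial\varphi(y)$. The subgradient inequality gives
$m(\kappa r)\geq m(r)-(1+\kappa)r\|y^*\|$. Consequently,
\[
(1+\kappa)\rho(r)\geq\frac1r\int_r^{\kappa r}s(t)\,dt.
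\]
Integrating in $r$ and using Tonelli's theorem, we obtain
$(1+\kappa)I\geq L\ln\kappa$, that is, $\kappa I\geq L$.

\ref{t:f3}: Let $r>0$ be such that $s(r)>0$, and let $z$ minimize
$\varphi$ on the weakly compact ball $\{\|\cdot\|\leq r\}$. By
\eqref{e:pen}, $e=z/r$ is a unit vector and $z$ minimizes
$\varphi+s(r)\|\cdot\|$. Hence $-s(r)e\in\partial\varphi(z)$. Given
$(y,y^*)\in\gra\partial\varphi$, set $\xi=y/r$ and $\zeta=y^*/s(r)$.
By monotonicity,
\[
0\leq2\pair{\xi-e}{\zeta+e}
=\|\xi\|^2+\|\zeta\|^2-1-\|\xi-\zeta-e\|^2.
\]
Thus $\rho(r/\sqrt2)\geq s(r)/\sqrt2$, which is also true when
$s(r)=0$. Integration yields $I\geq L/2$.
\end{proof}

Three examples show that none of these constants can be improved.

\begin{example}
Both inequalities in \ref{t:f1} are attained for every $\XX$ and
every $\gamma$. Take $e^*\in\XX^*$ of norm $1$ and
$\varphi=\psi(\pair{\cdot}{e^*})$, where $\psi$ is a primitive of
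the continuous nondecreasing function
$t\mapsto-\gamma^{-1}\sqrt{(\gamma-t_+^2)_+}$. Then
$L_\varphi(0)=\psi(0)-\inf\psi=\pi/4$. Moreover, with
$t=\pair{y}{e^*}$,
\[
N_\gamma^2\bigl(y,\nabla\varphi(y)\bigr)
\geq t_+^2/\gamma+(1-t_+^2/\gamma)_+\geq1,
\]
with equality at $y=0$. Hence $d_{\partial\varphi,N_\gamma}(0)=1$.
\end{example}

\begin{example}
The constant $\kappa$ is optimal in the class of Banach spaces. Let
$T>\kappa$, let $\XX$ be the space of all bounded functions on
$[1,T]$ with the supremum norm, and set
\[
\varphi(y)=\max\Bigl\{-\ln T,\;
\sup_{t\in[1,T]}\bigl(1-\ln t-y(t)/t\bigr)\Bigr\}.
\]
Note that $1-\ln t-r/t\leq-\ln r$ for all positive $r$ and $t$. So
the constant function $T$ minimizes $\varphi$,
$L_\varphi(0)=1+\ln T$, and the profile at $0$ satisfies
$\rho(T)=0$. Since $\varphi$ is $1$-Lipschitzian, $\rho\leq1$. For
$r\in[1,T/\kappa]$, let $y$ equal $-r$ at $t=\kappa r$ and $r$
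elsewhere. Because $\ln\kappa=1+1/\kappa$, the term with
$t=\kappa r$ equals $-\ln r=\varphi(y)$. Its linear part is
therefore a subgradient at $y$, and $\rho(r)\leq1/(\kappa r)$. It
follows that $I_\varphi(0)\leq2+\kappa^{-1}\ln T$. Let
$T\to+\infty$.
\end{example}

\begin{example}
The constant $2$ is optimal in the class of Hilbert spaces. On
$\XX=L^2(0,T)$, set
\[
\varphi(y)=\max_{\sigma\in[0,T]}
\int_\sigma^T\bigl(1-e^{-t}y(t)\bigr)\,dt\geq0.
\]
For $\tau\in[0,T]$, let $y_\tau(t)=e^t1_{]0,\tau[}(t)$ and
$y^*_\tau(t)=-e^{-t}1_{]\tau,T[}(t)$. At $y_\tau$ the maximum is
attained for $\sigma=\tau$, so $\varphi(y_\tau)=T-\tau$ and
$y_\tau^*\in\partial\varphi(y_\tau)$. In addition, $y_0=0$,
$y_T^*=0$, $\|y_\tau\|\leq e^\tau/\sqrt2$, and
$\|y_\tau^*\|\leq e^{-\tau}/\sqrt2$. Hence $L_\varphi(0)=T$ and
$I_\varphi(0)\leq(1+T)/2$. Let $T\to+\infty$.
\end{example}

\section{An application to inclusions}
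\label{sec:6}

In \cite[Section~7]{CM}, the number $H_A(x,-Bx)$ is proposed as a
measure of how badly $x$ violates the inclusion $0\in Ax+Bx$. When
$B$ is linear, a gauge which couples the two variables converts this
number into a nearby approximate solution. Monotonicity of $B$ is
not required.

\begin{proposition}
Let $A$ be maximally monotone of type (NI), let
$B\colon\XX\to\XX^*$ be bounded and linear, and let $\alpha\in\RR$
be such that $\pair{B^*v^{**}}{v^{**}}\geq\alpha\|v^{**}\|^2$ for
every $v^{**}\in\XX^{**}$. Suppose that $x\in\XX$, $r>0$, and $s>0$
satisfy
\[
H_A(x,-Bx)<r(s+\alpha r).
\]
Then there exists $(y,y^*)\in\gra A$ with $\|y-x\|<r$ and
$\|y^*+By\|<s$.
\end{proposition}

\begin{proof}
The hypothesis forces $s+\alpha r>0$. Set
$N(y,y^*)=\max\{\|y\|/r,\|y^*+By\|/s\}$. The elements of
$\partial N(0)$ are the points $v=(b^*+B^*v^{**},v^{**})$ with
$r\|b^*\|+s\|v^{**}\|\leq1$. For such a point, writing
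$t=\|v^{**}\|$,
\[
-\tq(v)\leq\frac{t(1-st)}{r}-\alpha t^2
\leq\frac1{4r(s+\alpha r)}.
\]
Theorem~\ref{t:main} gives $d_{A,N}(x,-Bx)<1$, which is the
assertion.
\end{proof}

Proposition~\ref{p:MAS} and the triangle inequality give only the
case $\alpha=-\|B\|$. The above estimate does not involve $\|B\|$.

\section{Conclusions and future directions}
\label{sec:7}

For operators of type (NI), the best constant relating the Haraux
function to the squared distance to the graph is now known for every
gauge on every real Banach space. Two questions are left open.
\begin{itemize}
\item
We do not know whether the factor $1/2$ in
Theorem~\ref{t:exact}\ref{t:e1} is optimal, nor whether $S_A=H_A$
for all such operators in some space which is not isomorphic to a
Hilbert space.
\item
Let $N$ be a gauge with $\mu(N)>0$. Since
$L_\varphi\geq H_{\partial\varphi}$, and since
$L_\varphi(0)=2H_{T_v}(0)$ when $\nabla\varphi=T_v$, the best
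constant $c$ in $L_\varphi\geq c\,d_{\partial\varphi,N}^2$ lies
between $1/(4\mu(N))$ and $1/(2\mu(N))$. It equals $\pi/4$ for
$N=N_\gamma$, but we have no formula for a general gauge.
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{BY}
J. M. Borwein and L. Yao, Recent progress on monotone operator
theory, arXiv:1210.3401.

\bibitem{BH}
H. Br\'ezis and A. Haraux, Image d'une somme d'op\'erateurs
monotones et applications, \emph{Israel J. Math.} 23 (1976),
165--186.

\bibitem{BR}
A. Br{\o}ndsted and R. T. Rockafellar, On the subdifferentiability
of convex functions, \emph{Proc. Amer. Math. Soc.} 16 (1965),
605--611.

\bibitem{Carl}
G. Carlier, Fenchel--Young inequality with a remainder and
applications to convex duality and optimal transport,
\emph{SIAM J. Optim.} 33 (2023), 1463--1472.

\bibitem{CM}
P. L. Combettes and J. N. Mayrand, Lower bounds on the Haraux
function, \emph{J. Approx. Theory} 315 (2026), 106284;
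arXiv:2508.15735.

\bibitem{CoMo}
J.-N. Corvellec and V. V. Motreanu, Nonlinear error bounds for lower
semicontinuous functions on metric spaces, \emph{Math. Program.} 114
(2008), 291--319.

\bibitem{Fitz}
S. Fitzpatrick, Representing monotone operators by convex functions,
\emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988),
59--65.

\bibitem{MAS}
M. Marques Alves and B. F. Svaiter, Br{\o}ndsted--Rockafellar
property and maximality of monotone operators representable by
convex functions in non-reflexive Banach spaces,
\emph{J. Convex Anal.} 15 (2008), 693--706.

\bibitem{ML}
J. E. Mart\'inez-Legaz, Some generalizations of Rockafellar's
surjectivity theorem, \emph{Pac. J. Optim.} 4 (2008), 527--535.

\bibitem{MLS}
J. E. Mart\'inez-Legaz and B. F. Svaiter, Minimal convex functions
bounded below by the duality product,
\emph{Proc. Amer. Math. Soc.} 136 (2008), 873--878.

\bibitem{RML}
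M. Rocco and J. E. Mart\'inez-Legaz, On surjectivity results for
maximal monotone operators of type (D), \emph{J. Convex Anal.} 18
(2011), 545--576.

\bibitem{Sim08}
S. Simons, \emph{From Hahn--Banach to Monotonicity}, Lecture Notes
in Math. 1693, Springer, 2008.

\bibitem{Sim20}
S. Simons, A stand-alone analysis of quasidensity,
\emph{J. Nonlinear Var. Anal.} 4 (2020), 163--188.

\bibitem{SZ}
S. Simons and C. Z\u{a}linescu, A new proof for Rockafellar's
characterization of maximal monotone operators,
\emph{Proc. Amer. Math. Soc.} 132 (2004), 2969--2972.

\bibitem{VZ}
M. D. Voisei and C. Z\u{a}linescu, Strongly-representable monotone
operators, \emph{J. Convex Anal.} 16 (2009), 1011--1033.

\bibitem{Yang}
W. Yang, Sharp lower bounds on the Haraux function beyond
reflexivity, arXiv:2608.13139, 2026.

\bibitem{Zhong}
C.-K. Zhong, On Ekeland's variational principle and a minimax
theorem, \emph{J. Math. Anal. Appl.} 205 (1997), 239--250.

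\end{thebibliography}
\end{document}
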